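# A Stronger Formulation for the Steiner Forest Problem, with Integrality Gap Below 1.66 for Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Steiner forest problem, each of several terminal sets must be connected at minimum total cost. Schmidt, Zey and Margot gave a polynomial time solvable relaxation that dominates the directed cut relaxation and the flow relaxation of Magnanti and Raghavan. Its integrality gap is known to lie between 3/2 and 2 − 1/115000. For every fixed h ≥ 4, we give a strictly stronger relaxation that remains solvable in polynomial time and whose constraints do not depend on the costs. Its integrality gap is at most 1.652(1 + 2Λ/h) on instances of spread Λ. The spread is the longest edge in a metric minimum spanning tree of a terminal set, divided by the smallest distance between terminals. If every terminal set has at least h terminals, then 1.652 improves to 1 + 1/e < 1.368. We also prove the conjecture of Schmidt, Zey and Margot that the Magnanti–Raghavan relaxation dominates their smaller cut relaxation, and we show that the two bounds can differ by a factor arbitrarily close to 2.

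**Keywords and phrases** Steiner network problems, extended formulations, integrality gap

## 1 Introduction

An instance of the Steiner forest problem consists of a graph $G=(V,E)$ with nonnegative edge costs and terminal sets $T^1,\dots,T^K$. We seek a cheapest forest in which each terminal set is connected, and we call its cost OPT. Exact methods usually apply branch-and-bound to an integer linear program (ILP). How early they can prune depends on how close the linear programming (LP) relaxation comes to OPT.

The undirected cut relaxation has integrality gap 2 [1, 8]. Orienting the edges separately for each terminal set gives the stronger relaxation $\mathfrak L^{dc}$. The exponentially large relaxation $\mathfrak L^{mr}$ of Magnanti and Raghavan [12] coordinates these orientations. Schmidt, Zey and Margot [14] introduced two tractable cut relaxations, $\mathfrak L^{edc}$ and $\mathfrak L^{sedc}$. Their main result is that $\mathfrak L^{sedc}$ is strictly stronger than both $\mathfrak L^{dc}$ and $\mathfrak L^{mr}$. They conjecture that $\mathfrak L^{mr}$ is strictly stronger than $\mathfrak L^{edc}$, and they ask for a relaxation whose gap is well below 2.

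**Our contribution.** We prove the conjecture and add a new relaxation $\mathfrak L^h$ at the strong end of the hierarchy. For $h\ge4$, the projections onto the edge variables satisfy

$$\mathfrak L^{h}\subsetneq\mathfrak L^{sedc}\subsetneq\mathfrak L^{mr}\subsetneq\mathfrak L^{edc}\subsetneq\mathfrak L^{dc}.$$

The second and fourth inclusions are from [14]. For the third, the worst-case ratio of the bounds is exactly 2. For the first, it is at least $\frac32(1-\frac1h)$.

Our main result bounds the integrality gap of $\mathfrak L^h$ by

$$\rho\Big(1+\frac{2\Lambda}{h}\Big),\qquad \rho:=\frac{3+\sqrt{13}}4<1.652,$$

where Λ is the spread of the instance. For each fixed bound on Λ, we thus obtain a polynomial time solvable relaxation with gap below 1.66. If all terminal sets have at least $h$ terminals, then ρ can be replaced by $1+1/e$.

Instances of bounded spread include complete graphs with costs in a fixed range $[1,C]$ and unit cost graphs of bounded diameter. They also include the instances that give the lower bound of 3/2 for $\mathfrak L^{sedc}$. The inclusions hold on all instances, but for unbounded spread we do not improve the known upper bound on the gap.

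| relaxation | integrality gap | instances |
|---|---|---|
| $\mathfrak L^{edc}$ (Theorem 2) | exactly 2 | all |
| $\mathfrak L^{sedc}$ [4] | at most $2-1/115000$ | all |
| $\mathfrak L^{sedc}$ [6, 15] | at least 3/2 | already for spread 2 |
| $\mathfrak L^h$ (Corollary 6) | at most $1.652(1+2\Lambda/h)$ | spread Λ |
| $\mathfrak L^h$ (Corollary 6) | at most $1.368(1+2\Lambda/h)$ | spread Λ, all sets of size at least $h$ |

■ **Table 1** Known and new bounds.

**Related work.** The journal version [15] of [14] adds further constraints and an example with gap 3/2. Byrka, Grandoni and Traub [6] study a closely related relaxation, Forest-BCR, which $\mathfrak L^{sedc}$ dominates. Lu and An [11] bound its gap by $2-10^{-80}$, and Alimi, Byrka and Łukasiewicz [4] bound it by $2-1/115000$. Relative to OPT, the factor 2 was first beaten by Ahmadi et al. [3], and Gupta and Traub [9] obtain 1.994.

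For Steiner trees, the directed cut relaxation has gap at most 1.898 [13], and the hypergraphic relaxation has gap at most $\ln4\approx1.386$ [7]. The approximation ratio $\ln 4$ of [5] has recently been improved [10]. None of these upper bounds restricts the spread.

We use several ideas from this literature. Variables for small trees and their random sampling come from the hypergraphic approach [5, 7]. Our product variables follow Sherali and Adams [16]. Edges that cross a moat alone can be deleted from a comparison solution once the demands of the moat are served. This observation is due to Ahmadi et al. [2, 3] and is also central to [9]. Lemma 8 is a variant of the timed contraction lemmas in [4, 9, 11]. Our addition is that product variables make the deletion argument work for fractional solutions.

**Notation.** We follow [14]. The cut of a node set $S$ is $\delta(S)$. In the bidirected graph, $\delta^+(S)$ and $\delta^-(S)$ are the arcs that leave and enter $S$. We write $x(I)=\sum_{i\in I}x_i$ and $a^+=\max\{a,0\}$. The projection onto the edge variables is $\mathrm{Proj}_x$. Between relaxations, ⊊ means inclusion on every instance and strict inclusion on some instance. The numbering of the terminal sets and their roots are part of the instance.

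**The Steiner forest problem.** We assume that $G$ is connected and that the terminal sets are disjoint and have at least two elements each. Their union is $\mathfrak T$, and $r^k\in T^k$ is a fixed root. A node set *separates* $T^k$ if it contains some but not all of $T^k$.

Let $d$ be the shortest path distance for the costs $c$. Let $D$ be the smallest number such that, for each $k$, the pairs in $T^k$ at distance at most $D$ form a connected graph on $T^k$. In particular, $D$ is at most the largest diameter of a terminal set. Let $d_{\min}$ be the smallest distance between two terminals. The *spread* is $\Lambda=D/d_{\min}$, and it is infinite if $d_{\min}=0$.

## 2 Ordering the existing directed relaxations

We first recall the models of [14]. All variables lie in $[0,1]$. For $k\le\ell$, the variable $z_{k\ell}$ assigns $T^\ell$ to the root $r^k$. Both cut relaxations require

$$\sum_{k\le\ell}z_{k\ell}=1,\qquad z_{k\ell}\le z_{kk},\qquad y_{ij}+y_{ji}\le x_{ij}.\tag{1}$$

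The smaller relaxation $\mathfrak L^{edc}$ adds

$$y(\delta^+(S))\ge\sum_{k\le\ell:\ r^k\in S}z_{k\ell}\qquad\text{whenever }T^\ell\not\subseteq S.\tag{2}$$

The relaxation $\mathfrak L^{sedc}$ instead has arc vectors $y^k$ with $\sum_k y^k\le y$, and it requires

$$y^k(\delta^+(S))\ge z_{k\ell}\qquad\text{whenever }k\le \ell,\ r^k\in S,\ T^\ell\not\subseteq S,\tag{3a}$$

$$y(\delta^-(v))\le1\ \ (v\in V),\qquad y^k(\delta^-(t))=0\ \ (t\in T^1\cup\dots\cup T^{k-1}).\tag{3b}$$

A point of $\mathfrak L^{mr}$ [12, formulation (14)] contains an $r^k$-$t$-flow $f^{kt}$ for every $t\in(T^k\cup\dots\cup T^K)\setminus\{r^k\}$. Let $\zeta_{kt}\geq 0$ be its value, and put $y^k_{ij}=\max_t f^{kt}_{ij}$. We need only the following consequences of the assignment, indegree and capacity constraints of that model:

$$\sum_{k\le\ell}\zeta_{kt}=1,\qquad\zeta_{kt}\le\zeta_{kr^\ell}\ \ (k<\ell)\qquad\text{for }t\in T^\ell\setminus\{r^\ell\},\tag{4a}$$

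$$\sum_{k<\ell}\zeta_{kr^\ell}\le1,\qquad\sum_k(y^k_{ij}+y^k_{ji})\le x_{ij}\le 1.\tag{4b}$$

In $\mathfrak L^{mr}$, a root may serve other sets even though it is itself served by an earlier root. Constraint (1) restricts this. We therefore pass any surplus assignment on to earlier roots.

► **Theorem 1.** *On every instance, $\mathrm{Proj}_x(\mathfrak L^{mr})\subseteq\mathrm{Proj}_x(\mathfrak L^{edc})$.*

**Proof.** Take a point of $\mathfrak L^{mr}$ and set $y=\sum_ky^k$. Put $p_{k\ell}=\zeta_{kr^\ell}$ for $k<\ell$, and $p_{\ell\ell}=1-\sum_{k<\ell}p_{k\ell}\ge0$.

Fix ℓ and start with $z_k=p_{k\ell}$ for $k\le\ell$. Perform the following step for $k=\ell-1,\dots,1$. If $z_k>p_{kk}$, lower $z_k$ to $p_{kk}$ and distribute the difference among the $z_j$ with $j<k$, so that every entry that is raised ends at no more than $p_{jk}$. There is enough room, because the entries of $z$ are nonnegative and sum to one:

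$$\sum_{j<k}(p_{jk}-z_j)^+\ \ge\ 1-p_{kk}-\sum_{j<k}z_j\ \ge\ z_k-p_{kk}.$$

Let $z_{k\ell}$ be the final value of $z_k$. Then $z_{\ell\ell}=p_{\ell\ell}$ and $z_{k\ell}\le p_{kk}$. Doing this for every ℓ gives (1).

To check (2), fix $S$ and $t\in T^\ell\setminus S$. Let $I=\{j\le\ell: r^j\in S\}$ and $b_j=y^j(\delta^+(S))$. For $j\in I$, the flows give $b_j\ge\zeta_{jt}$. They also give $b_j\ge p_{jk}$ if $j<k\le\ell$ and $k\notin I$. Just before step $k$, consider

$$\Phi_k=\sum_{j\in I,\ j\le k}(z_j-b_j)^++\sum_{j\in I,\ j>k}(z_j-b_j),$$

and define $\Phi_0$ likewise after the last step. If $\ell\notin I$, then $\Phi_{\ell-1}=0$. If $\ell\in I$, then $t\ne r^\ell$, and (4a) yields $\Phi_{\ell-1}\le\sum_{j\le\ell}(p_{j\ell}-\zeta_{jt})=0$.

No step increases Φ. If $k\notin I$, then a raised entry $z_j$ with $j\in I$ stays at most $p_{jk}\le b_j$. If $k\in I$, then the term of $k$ falls by at least the amount moved, and the other terms together rise by at most that amount. Hence $\Phi_0\le0$, which gives $\sum_{j\in I}z_{j\ell}\le\sum_{j\in I}b_j\le y(\delta^+(S))$. ◀

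► **Theorem 2.** *For every ε > 0, there is a unit cost instance on which the bound from $\mathfrak L^{mr}$ is at least $2-\varepsilon$ times the bound from $\mathfrak L^{edc}$. Thus the inclusion in Theorem 1 is strict, and the integrality gap of $\mathfrak L^{edc}$ is exactly 2.*

**Proof.** Let $g\ge3$ be odd. Arrange $2g$ groups $V_0,\dots,V_{2g-1}$ of $m$ nodes in a ring, and join consecutive groups completely. For each even $a$, match $V_a$ with the opposite group $V_{a+g}$. The $gm$ matched pairs are the terminal sets $\{r^\ell,t^\ell\}$, with the roots in the even groups.

For $\mathfrak L^{edc}$, set $z_{\ell\ell}=1$. Give each arc from $V_a$ to $V_{a+1}$ the capacity $1/m$ if $a$ is even and $1/m^2$ if $a$ is odd. Every root can send one unit to its partner by spreading the flow evenly over each intermediate group. This solution costs $g(m+1)$.

For a point of $\mathfrak L^{mr}$, let $C_k$ be the sum of all entries of $y^k$. Adding up the capacity that enters the nodes other than $r^k$ gives $C_k\ge2\sum_{\ell\ge k}\zeta_{kt^\ell}-\zeta_{kt^k}$. Also $C_k\ge g\,\zeta_{kt^k}$, since $d(r^k,t^k)=g$. Summing over $k$, we obtain $(1+1/g)\,c^Tx\ge2gm$.

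The ratio of the bounds is therefore at least $2gm/((g+1)(m+1))$, which tends to 2. Both bounds lie between OPT/2 and OPT, since they dominate the undirected cut bound. ◀

The relaxation $\mathfrak L^{sedc}$ has a weakness of its own, which the following instance from [6] displays. Take the complete bipartite graph with sides $\{s_1,t_1,\dots,s_q,t_q\}$ and $\{v_1,\dots,v_q\}$, with unit costs. Let $T^i=\{s_i,t_i\}$ with root $s_i$ for $i\le q$, and let $T^{q+1}=\{v_1,\dots,v_q\}$. The spread is 2. Every feasible forest is a spanning tree, so OPT $=3q-1$.

For $i\le q$, set $z_{ii}=1$ and $z_{i,q+1}=1/q$, and let $y^i$ be $1/q$ on all arcs $(s_i,v_j)$ and $(v_j,t_i)$. With $x\equiv1/q$, this satisfies (1) and (3) at cost $2q$. Each $v_j$ is served for free by paths that pass through it, although no such path contains two nodes of $T^{q+1}$. Our formulation prevents this by recording which terminals are served together.

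## 3 A block formulation for the Steiner forest problem

Fix an integer $h\ge2$. A *block* $Q$ is a tree with at most $6h$ nodes in the complete graph on $V$, together with a nonempty set $\mathfrak T_Q$ of terminals among its nodes. We call its edges *links*. Two kinds of blocks are allowed:

- $Q$ is *closed* if $|\mathfrak T_Q|<h$ and $\mathfrak T_Q$ is a union of terminal sets.
- $Q$ is *open* if $h\le|\mathfrak T_Q|\le3h$.

A closed block describes a small component of a forest, and an open block describes a part of a large component.

We introduce a variable $w_Q$ for each block and a variable $w_{QR}$ that stands for the product $w_Qw_R$. For each unordered pair $\{a,b\}$ of nodes, a nonnegative flow $g^{ab}$ in the bidirection of $G$ routes the link $\{a,b\}$. The relaxation $\mathfrak L^h$ consists of all $(x,y,z,w,g)$ with $(x,y,z)\in\mathfrak L^{sedc}$ and

$$\sum_{Q:\ t\in\mathfrak T_Q}w_Q=1\qquad\forall t\in\mathfrak T,\tag{5a}$$

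$$\sum_{R:\ t\in\mathfrak T_R}w_{QR}=w_Q\qquad\forall Q,\ \forall t\in\mathfrak T,\tag{5b}$$

$$w_{QR}=w_{RQ}\ge0,\quad w_{QQ}=w_Q\qquad\forall Q,R,\tag{5c}$$

$$g^{ab}\text{ is an }a\text{-}b\text{-flow of value}\sum_{Q\text{ with link }\{a,b\}}w_Q\qquad\forall\{a,b\},\tag{5d}$$

$$\sum_{\{a,b\}}(g^{ab}_{ij}+g^{ab}_{ji})\le x_{ij}\qquad\forall\{i,j\}\in E.\tag{5e}$$

The ILP minimizes $c^Tx$ over the integer points of $\mathfrak L^h$. No constraint involves the costs.

By (5b) and (5c), we have $w_{QR}=0$ whenever $Q\ne R$ and $\mathfrak T_Q\cap\mathfrak T_R\ne\emptyset$. Let $d(Q)$ be the total length of the links of $Q$. Then (5d) and (5e) give

$$\sum_Qw_Q\,d(Q)\le c^Tx.\tag{6}$$

► **Lemma 3.** *The ILP is a correct model of the Steiner forest problem. For fixed $h$, we can optimize over $\mathfrak L^h$ in polynomial time.*

**Proof.** An integer point connects all terminal sets because it lies in $\mathfrak L^{sedc}$. Conversely, let $F$ be a feasible forest. It extends to an integer point of $\mathfrak L^{sedc}$ by [14, Lemma 1]. We assign the terminals to edge-disjoint subtrees of $F$ as follows.

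While some tree has more than $3h$ unassigned terminals, root it and take a deepest node $v$ whose subtree has at least $h$ of them. Starting from $v$, add child subtrees with their edges to $v$ until at least $h$ unassigned terminals are collected. Each child subtree has fewer than $h$, so we collect fewer than $2h$. Assign them to this subtree and cut it off, leaving $v$ in the remaining tree. More than $h$ unassigned terminals remain there. At the end, each remaining tree receives its unassigned terminals, and trees without terminals are discarded.

In each subtree, prune leaves and suppress nodes of degree two unless they are assigned to that subtree. At most $6h$ nodes remain. Fewer than $h$ assigned terminals occur only for an entire component of $F$, and then they form a union of terminal sets. So each subtree gives a block. Set $w_Q=1$ for these blocks and $w_Q=0$ otherwise, let $w_{QR}=w_Qw_R$, and route each link along its path in $F$. This satisfies (5).

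There are $|V|^{O(h)}$ blocks, and (3a) can be separated by minimum cut computations [14]. ◀

**Strength of the new formulation.**

► **Theorem 4.** *For $h\ge4$, we have $\mathrm{Proj}_x(\mathfrak L^h)\subsetneq\mathrm{Proj}_x(\mathfrak L^{sedc})$. On some instances of spread 2, the bounds differ by a factor of at least $\frac32(1-\frac1h)$.*

**Proof.** The inclusion holds by definition. Consider the bipartite instance of Section 2 with $q\ge h$, and a block $Q$ with $j=|\mathfrak T_Q|$. If $Q$ is closed, then $\mathfrak T_Q$ avoids $T^{q+1}$. It is then an independent set with at least two nodes, so $d(Q)\ge j$. If $Q$ is open, then $d(Q)\ge j-1\ge j(1-1/h)$. By (5a) and (6), every point of $\mathfrak L^h$ costs at least $3q(1-1/h)$. The bound from $\mathfrak L^{sedc}$ is at most $2q$. ◀

## 4 The integrality gap

► **Theorem 5.** *For every instance, every $h\ge2$ and every $x\in\mathrm{Proj}_x(\mathfrak L^h)$,*

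$$\mathrm{OPT}\le\rho\Big(c^Tx+\frac{|\mathfrak T|\,D}{h}\Big),\qquad\rho=\frac{3+\sqrt{13}}4 .$$

*If every terminal set has at least $h$ terminals, then ρ can be replaced by $1+1/e$.*

► **Corollary 6.** *On instances of spread at most Λ, the integrality gap of $\mathfrak L^h$ is at most $\rho(1+2\Lambda/h)$. If in addition every terminal set has at least $h$ terminals, it is at most $(1+1/e)(1+2\Lambda/h)$.*

**Proof.** Every block has at least two terminals. Doubling it gives a tour through them, so $d(Q)\ge|\mathfrak T_Q|d_{\min}/2$. By (5a) and (6), we get $c^Tx\ge|\mathfrak T|d_{\min}/2$. Hence $|\mathfrak T|D/h\le(2\Lambda/h)\,c^Tx$. ◀

The rest of this section proves Theorem 5 for a fixed point of $\mathfrak L^h$.

### 4.1 A hub and moats

We work in the complete graph on $V$ with lengths $d$. Add a new node $o$, the *hub*, and join it to every node by an edge of length $D$. Let $Q^+=Q$ if $Q$ is closed. If $Q$ is open, let $Q^+$ be $Q$ together with one edge from $Q$ to the hub. By (5a), the open blocks have total weight at most $|\mathfrak T|/h$. Thus

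$$B_0:=\sum_Qw_Q\,d(Q^+)\le c^Tx+|\mathfrak T|D/h.\tag{7}$$

► **Lemma 7.** *If an edge set $H$ connects every terminal set, possibly through the hub, then $\mathrm{OPT}\le d(H)$.*

**Proof.** Delete the hub and mark the components that were adjacent to it. Every component that separates a terminal set is marked. As long as some set is disconnected, two of its terminals at distance at most $D$ lie in different marked components. Join them by an edge. This lowers the number of marked components, so we add no more edges than we deleted. Finally, replace all edges by shortest paths in $G$ and remove cycles. ◀

We recall the moat growing process [1, 8] for a subfamily of the terminal sets, which we call *live*. It runs on $V$, without the hub, and starts from singleton components. A component $U$ is *active* if it separates a live set. The values $\pi_U$ of all active components grow from zero at unit rate. An edge $f$ between two components is added when $\sum_{U:f\in\delta(U)}\pi_U=d(f)$, with ties processed one at a time. The process stops when no component is active. A *moat* is a set $U$ with $\pi_U>0$.

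Until a live set is connected, all its terminals lie in active components. By the definition of $D$, the process therefore stops by time $D/2$. Consequently,

$$\sum_{U:\ f\in\delta(U)}\pi_U\le d(f)\qquad\text{for every edge }f,\text{ including the hub edges.}\tag{8}$$

► **Lemma 8.** *For every $Y\subseteq V$, there is an edge set of length at most $2\sum_{U:\,U\cap Y=\emptyset}\pi_U$ that connects every live set once $Y$ is shrunk to one node.*

**Proof.** Shrink $Y$. Scan the edges of the process in the order in which they were added, and keep those that close no cycle. The resulting forest connects every live set. Let $F$ be a minimal subforest that does so.

Fix a time between two events of the process. Merge all current components that meet $Y$ into one class, and let every other component be a class of its own. The edges kept so far connect each class. Hence the later edges of $F$ form a forest on the classes. An inactive component that avoids $Y$ cannot have degree one in this forest, since its edge could then be removed from $F$.

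Let $a$ be the number of active components that avoid $Y$. Let $i$ be the number of inactive components that avoid $Y$ and have positive degree. The forest has at most $a+i$ edges. So the degrees of the $a$ active components and of the class of $Y$ sum to at most $2(a+i)-2i=2a$. This sum bounds the rate at which the active components pay for edges of $F$. Each edge of $F$ is paid in full, and integration over time gives the claim. ◀

### 4.2 Pieces

We proceed by induction on a set $A\subseteq\mathfrak T$ of *pending* terminals. A terminal set is live if it meets $A$. Let $Z$ consist of the terminals of live sets that are not pending. We think of them as already attached to the hub. An edge set *finishes* $A$ if it connects every live set once $Z\cup\{o\}$ is shrunk to one node.

A subforest of $Q^+$ *serves* a terminal $v\in\mathfrak T_Q$ if at least one of the following holds:

- it connects $v$ to $o$;
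- the terminal set of $v$ is contained in $\mathfrak T_Q$ and is connected by the subforest.

The tree $Q^+$ serves all of $\mathfrak T_Q$. Let $Q[A]$ be a shortest subforest that serves $\mathfrak T_Q\cap A$, and put

$$B(A)=\sum_Qw_Q\,d(Q[A])\le B_0.$$

We split $Q[A]$ into two *pieces*, either of which may be empty. The *hub piece* is the component of $o$, and the *local piece* is the rest. For a piece $P$ of $Q$, let $\mathfrak T_P$ consist of the terminals of $\mathfrak T_Q\cap A$ that lie in $P$. We say that $P$ *owns* these terminals. The definition of serving implies:

> (∗) If a local piece owns a terminal of a set $T$, then it connects $T$ and owns all of $T\cap A$.

Pieces inherit the weights $w_P$ and $w_{PP'}$ from their blocks. Then (5a) and (5b) hold for pieces and pending terminals. Distinct pieces with $w_{PP'}>0$ own disjoint sets of terminals. We write $B(A)=B_{\rm loc}+B_{\rm hub}$ for the contributions of the two kinds of pieces.

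► **Lemma 9.** *If $P$ is a piece and $H$ finishes $A\setminus\mathfrak T_P$, then $H\cup P$ finishes $A$.*

**Proof.** Suppose $P$ is local. By (∗), the sets that meet $\mathfrak T_P$ are connected by $P$ and cease to be live. The other sets are unaffected.

Suppose $P$ is a hub piece. Then $P$ attaches all of $\mathfrak T_P$ to $o$. The set $Z\cup\mathfrak T_P$ contains every terminal that is shrunk for $A\setminus\mathfrak T_P$, and it contains every terminal set that ceases to be live. ◀

Now grow moats for the live sets of $A$. Call a moat $U$ *exposed* if $U\cap Z=\emptyset$. For an exposed moat, let $S_U$ consist of the terminals in $U$ whose sets are live and separated by $U$. This is a nonempty subset of $A$, and we fix $t_U\in S_U$. Every piece that owns a terminal of $S_U$ has an edge in $\delta(U)$.

A piece $P$ is *clean* for $U$ if $S_U\subseteq\mathfrak T_P$ and every live set inside $U$ is either contained in $\mathfrak T_P$ or disjoint from it. The pieces that own $t_U$ have total weight one. Among them, let

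- $\eta_U$ be the weight of the hub pieces,
- $a_U$ be the weight of the local pieces that are not clean,
- $b_U$ be the weight of the hub pieces that are not clean, and
- $m_U$ be the weight of the pieces with at least two edges in $\delta(U)$.

In this subsection and the next, sums over $U$ range over the exposed moats. The following lemma is where the product variables enter.

► **Lemma 10.** $B(A)\ge\sum_U\pi_U(1+a_U+b_U+m_U)$.

**Proof.** By (8), it suffices to show $\sum_Pw_P|P\cap\delta(U)|\ge1+a_U+b_U+m_U$ for each $U$. The pieces that own $t_U$ contribute at least $1+m_U$.

Let $P$ own $t_U$ without being clean. Then there is a pending terminal $v(P)\in U\setminus\mathfrak T_P$ that lies in $S_U$ or whose terminal set meets $\mathfrak T_P$. Let $P'$ be a piece that owns $v(P)$ and has $w_{PP'}>0$. Then $\mathfrak T_{P'}\cap\mathfrak T_P=\emptyset$, so $P'$ does not own $t_U$.

The piece $P'$ has an edge in $\delta(U)$. This is clear for a hub piece. If $P'$ is local, then by (∗) the set of $v(P)$ does not meet $\mathfrak T_P$, and so $v(P)\in S_U$.

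By (5b) for the terminals $v(P)$, the values $w_{PP'}$ of all these pairs sum to $a_U+b_U$. By (5b) for $t_U$, the pairs with a fixed $P'$ contribute at most $w_{P'}$. Hence the pieces that cross $\delta(U)$ without owning $t_U$ have weight at least $a_U+b_U$. ◀

Let $\Delta(P)=B(A)-B(A\setminus\mathfrak T_P)$ be the decrease in fractional cost when we buy $P$.

► **Lemma 11.** *We have*

$$\sum_{P\text{ local}}w_P\Delta(P)\ge\sum_U\pi_U(1-\eta_U-a_U)(1-b_U-m_U),$$

$$\sum_{P\text{ hub}}w_P\Delta(P)\ge\sum_U\pi_U(\eta_U-b_U)(\eta_U-b_U-m_U).$$

**Proof.** Fix $P$. For every exposed moat $U$ for which $P$ is clean, consider each piece $P'$ that owns $t_U$ and has exactly one edge in $\delta(U)$. Delete this edge from $P'$ if

1. $P'$ is a hub piece that is clean for $U$, or
2. $P$ and $P'$ are both local.

We claim that after all these deletions, every block still serves its terminals in $A\setminus\mathfrak T_P$.

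A path in $P'$ that contains an edge deleted for $U$ has exactly one end in $U$. In particular, if such a path joins two terminals of a live set $T$, then $T$ meets $S_U\subseteq\mathfrak T_P$.

Let $v\in\mathfrak T_{P'}\setminus\mathfrak T_P$, and let $T$ be its terminal set. Suppose first that $P'$ is local. If the deletions disconnect $T$, then $P$ is local and $T$ meets $\mathfrak T_P$. By (∗), $P$ owns $v$, a contradiction.

Suppose next that $P'$ is a hub piece and that its $v$-$o$-path contains an edge deleted for $U$. Then $v\in U$. Since $v\notin\mathfrak T_P\supseteq S_U$, the set $T$ lies inside $U$. Both $P$ and $P'$ are clean for $U$, so $T\subseteq\mathfrak T_{P'}$ and $T\cap\mathfrak T_P=\emptyset$. Thus $P'$ connects $T$, and by the observation above no deletion disconnects it. So $v$ is still served, and the claim follows.

By (8), a deleted edge is at least as long as the sum of $\pi_U$ over the moats for which it was deleted. Consider a moat $U$ for which $P$ is clean. The pieces that lose an edge for $U$ have weight at least $1-b_U-m_U$ if $P$ is local, and at least $\eta_U-b_U-m_U$ if $P$ is a hub piece. This bounds $\Delta(P)$ from below.

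Now sum over $P$ with weights $w_P$. The local pieces that are clean for $U$ have weight $1-\eta_U-a_U$, and the clean hub pieces have weight $\eta_U-b_U$. ◀

### 4.3 Arbitrary terminal sets

► **Lemma 12.** *Every $A\subseteq\mathfrak T$ is finished by an edge set of length at most $\rho B(A)$.*

**Proof.** We use induction on $|A|$. The case $A=\emptyset$ is trivial. If some piece has $\mathfrak T_P\ne\emptyset$ and $d(P)\le\rho\Delta(P)$, we buy it and apply Lemma 9 and the induction hypothesis. We may therefore assume that

$$\Delta(P)\le d(P)/\rho\qquad\text{for all pieces }P.\tag{9}$$

Buy each hub piece $P$ independently with probability $1-e^{-w_P/2}\le w_P/2$. Let $Y$ consist of $Z$ and the terminals owned by the bought pieces, and add the edge set from Lemma 8. The result finishes $A$. A moat can avoid $Y$ only if it is exposed, and then it does so with probability at most $e^{-\eta_U/2}$. The expected length is thus at most

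$$\tfrac12B_{\rm hub}+\sum_U2e^{-\eta_U/2}\,\pi_U.\tag{10}$$

Fix $U$, omit the index, and put $u=b+m$. Since $0\le b\le u$ and $a\ge0$,

$$(1-\eta-a)(1-u)\ge1-\eta-a-(1-\eta)u,\qquad(\eta-b)(\eta-u)\ge\eta^2-2\eta u.$$

It follows that

$$(1+a+u)+(1-\eta-a)(1-u)+\tfrac14(\eta-b)(\eta-u)\ \ge\ 2-\eta+\frac{\eta^2}4+\frac{\eta u}2\ \ge\ 2e^{-\eta/2},$$

where the last step uses $e^{-s}\le1-s+s^2/2$ for $s\ge0$.

Multiply by $\pi_U$ and sum over the exposed moats. Lemma 10, Lemma 11 and (9) bound the three resulting sums by $B(A)$, $B_{\rm loc}/\rho$ and $B_{\rm hub}/(4\rho)$. So (10) is at most

$$\Big(1+\frac1\rho\Big)B_{\rm loc}+\Big(\frac32+\frac1{4\rho}\Big)B_{\rm hub}.$$

The first coefficient is below $1.61<\rho$. The second equals ρ, because $4\rho^2=6\rho+1$. Hence some outcome has length at most $\rho B(A)$. ◀

For $A=\mathfrak T$ we have $Z=\emptyset$. Lemma 12, Lemma 7 and (7) now prove the first part of Theorem 5.

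### 4.4 Large terminal sets

Suppose that every terminal set has at least $h$ terminals. Then all blocks are open, so every tree $Q^+$ contains the hub. Grow moats with all terminal sets live.

Give each block of positive weight an independent exponential arrival time with rate $w_Q$. Process the blocks that arrive by time 1 in order. When $Q$ arrives, buy the paths in $Q^+$ that lead to the hub from those terminals of $\mathfrak T_Q$ that lie in no $\mathfrak T_R$ of an earlier block $R$. Let $Y$ be the union of the sets $\mathfrak T_Q$ of the processed blocks. All of $Y$ is now connected to the hub, and we complete the solution by Lemma 8.

For each moat $U$, fix a terminal $t_U\in U$. Call $Q$ *full* for $U$ if $U\cap\mathfrak T\subseteq\mathfrak T_Q$. Among the blocks with $t_U\in\mathfrak T_Q$, let $a_U$ now be the weight of those that are not full. Let $m_U$ be the weight of those for which $Q^+$ has at least two edges in $\delta(U)$.

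We count as in Lemma 10. For each of these blocks $Q$ that is not full, choose $v(Q)\in(U\cap\mathfrak T)\setminus\mathfrak T_Q$. If $v(Q)\in\mathfrak T_R$ and $w_{QR}>0$, then $t_U\notin\mathfrak T_R$ and $R^+$ crosses $\delta(U)$. By (5b), these blocks $R$ have total weight at least $a_U$. Hence

$$B_0\ge\sum_U\pi_U(1+a_U+m_U).\tag{11}$$

Each edge of $Q^+$ is bought for $Q$ with probability at most $w_Q$. Suppose that $t_U\in\mathfrak T_Q$ and that $f$ is the only edge of $Q^+$ in $\delta(U)$. A path to the hub uses $f$ only if it starts in $U$. So $f$ is bought for $Q$ only if no full block has arrived earlier. The full blocks have weight $1-a_U$. Whether or not $Q$ itself is full, the probability of buying $f$ for $Q$ is therefore at most

$$w_Q\int_0^1e^{-(1-a_U)s}\,ds\ \le\ w_Q\int_0^1\big(a_U+(1-a_U)e^{-s}\big)\,ds\ =\ w_Q\Big(1-\frac{1-a_U}e\Big).$$

If $f$ plays this role for several moats, we use the one with the smallest $a_U$. By (8), the saving on $f$ is then at least $w_Q$ times the sum of $\pi_U(1-a_U)/e$ over all these moats. The expected length of the bought paths is thus at most

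$$B_0-\frac1e\sum_U\pi_U(1-a_U)(1-m_U).$$

By (5a), we have $t_U\notin Y$ with probability $1/e$. The completion therefore has expected length at most $\frac2e\sum_U\pi_U$. With (11), the total expected length is at most

$$B_0+\frac1e\sum_U\pi_U(1+a_U+m_U)\le\Big(1+\frac1e\Big)B_0.$$

Lemma 7 and (7) complete the proof of Theorem 5. ◀

## 5 Conclusion

The directed relaxations of [12, 14] form a chain, and $\mathfrak L^h$ extends this chain while remaining solvable in polynomial time for fixed $h$. On instances of bounded spread, a sufficiently large constant $h$ gives an integrality gap below 1.66. The proofs are constructive. Each block has $O(h)$ links, so the forests $Q[A]$ can be found by enumeration. This yields randomized polynomial time algorithms that meet the bounds of Theorem 5 in expectation.

The formulation has size $|V|^{O(h)}$, and we have not tested it computationally. The spread enters the analysis only through the hub edges in (7). It remains open whether a tractable relaxation with cost-independent constraints achieves a comparable gap for unbounded spread.
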